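# Variational Gaussian Processes: Hyperparameter-Free Diagonal Features Need Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Gaussian process approximations are cheapest when their basis functions do not depend on the kernel parameters and the features have a diagonal covariance matrix. We show that linear functionals of the process cannot combine these properties with fast convergence. For the squared exponential kernel with $d$ lengthscales, order $N^{d/2}$ such features are necessary and sufficient to keep the Kullback–Leibler divergence bounded on $N$ observations. For a Matérn process on a cube, no number suffices. When $d\ge2$, a correction of bounded rank does not help. We then show that adding independent noise to the features removes the obstruction. Explicit windowed Fourier features with exactly diagonal covariance need only $O(\log^{2d}N)$ terms for squared exponential and spectral mixture kernels, and one dictionary attains the optimal order for all Matérn kernels at once.

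## 1 Introduction

Gaussian processes (GPs) serve as priors on unknown functions throughout machine learning and spatial statistics (Rasmussen and Williams, 2006). Exact regression with $N$ observations costs $O(N^3)$. The variational method of Titsias (2009a) lowers this to $O(NM^2)$ by summarising the process with $M$ features.

Wild and Wynne (2022) put the common features on one footing. They treat the GP as a Gaussian random element of a Banach space and the features as elements of its dual, and they point to two properties that make features cheap. The first is a feature covariance matrix that is easy to invert, ideally diagonal. The second is that the basis functions, meaning the covariances between the features and the process, do not depend on the kernel parameters. The data then need to be visited only once while the kernel is learned. The variational Fourier features of Hensman et al. (2018) have both properties, up to a low rank term, for half-integer Matérn kernels on an interval.

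This paper asks whether the two properties can be combined with fast convergence for the standard kernels on $\mathbb R^d$. For elements of the dual the answer is no. It becomes yes once independent noise is added to them.

**Contributions:** Theorem 2 is a lower bound for all noise-free features with fixed basis functions and diagonal covariance. It is sharp when each coordinate has its own lengthscale. In dimension two and above it extends to diagonal plus bounded rank, so the structure found by Hensman et al. is special to one dimension. Theorem 4 constructs noisy diagonal features for Gaussian mixture kernels, which include the squared exponential, Matérn, rational quadratic and spectral mixture kernels. The prior is unchanged and the evidence lower bound (ELBO) is exact.

**Existing work:** The orthogonal features of Burt et al. (2020b) are diagonal for stationary kernels, but their basis functions depend on the kernel. Dutordoir et al. (2020) obtain both properties on the sphere, and Cunningham et al. (2023) obtain banded matrices for products of one-dimensional Matérn kernels. Solin and Särkkä (2020) and Greengard et al. (2022) use fixed Fourier bases but replace the prior by an approximation.

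The closest work is by Cheema and Rasmussen (2024). Their integrated Fourier features have both properties, and for the one-dimensional squared exponential kernel their analysis gives $M=O(\sqrt N)$. They attribute this to a numerical approximation and suggest that $O(\log N)$ may be possible without it. Theorem 2 shows that $\sqrt N$ is forced for all noise-free features with both properties.

For Matérn kernels, the periodic continuation of Bachmayr et al. (2018) already gives trigonometric expansions with independent coefficients at the optimal rate. In our terms these are noisy features. That construction needs a period adapted to the kernel, and it cannot apply to analytic kernels such as the squared exponential. Noisy inducing variables are also known as an interpretation of jitter (Titsias, 2009b; Burt et al., 2020a).

## 2 Features and Noisy Features

Let $\mathcal X=[-1,1]^d$ and let $F\sim GP(0,k)$ have continuous paths on $\mathbb R^d$, with $k(x,x)=1$. We observe $y_n=F(x_n)+\epsilon_n$ at $x_1,\dots,x_N\in\mathcal X$, with independent $\epsilon_n\sim\mathcal N(0,\sigma^2)$.

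A *feature vector* is a centred random vector $U$ in $\mathbb R^M$, jointly Gaussian with $F$, independent of the $\epsilon_n$, and with invertible covariance $C_{UU}$. Its *basis functions* are $g_m(x)=\operatorname{Cov}[F(x),U_m]$. Write
$$q(x,x')=g(x)^\top C_{UU}^{-1}g(x'),\qquad v(x)=1-q(x,x),\qquad t=2^{-d}\int_{\mathcal X}v(x)\,dx .$$
Thus $v(x)$ is the variance of $F(x)$ given $U$.

For $\Omega\in\{\mathcal X,\mathbb R^d\}$, call $U$ *noise-free on $\Omega$* if every $U_m$ lies in the closed linear span of $\{F(x):x\in\Omega\}$. Equivalently, $C_{UU}$ is the Gram matrix of the $g_m$ in the reproducing kernel Hilbert space (RKHS) $H_k(\Omega)$. Every element of $C(\mathcal X)^*$ gives a noise-free feature on $\mathcal X$. A general $U$ is the sum of the noise-free vector $\mathbb E[U\mid F|_\Omega]$ and Gaussian noise independent of $F|_\Omega$.

Noisy features need no new inference theory. The pair $(F,U)$ is a Gaussian random element of $C(\mathcal X)\times\mathbb R^M$, and the $U_m$ are continuous functionals on this space, so the formulas of Wild and Wynne (2022) apply. With $Q=(q(x_n,x_{n'}))_{n,n'}$, the optimised ELBO is
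$$\mathcal L=\log\mathcal N(y\mid0,Q+\sigma^2I)-\frac1{2\sigma^2}\sum_{n=1}^Nv(x_n).$$
We measure accuracy by $\Delta=\log p(y)-\mathcal L$. This is the Kullback–Leibler (KL) divergence from the variational to the exact posterior of $(F,U)$, and it bounds the divergence for $F$ alone. The following estimates are due to Burt et al. (2019).

**Lemma 1.** *For all inputs and all $y$,*
$$\Delta\le\frac1{2\sigma^2}\Big(1+\frac{|y|^2}{\sigma^2}\Big)\sum_nv(x_n).$$
*If the features are fixed in advance, the inputs are independent and uniform on $\mathcal X$, and $y$ follows the model, then*
$$\frac{Nt}{2\sigma^2}\le\mathbb E\Delta\le\frac{Nt}{\sigma^2}.$$

Now let the kernel range over a family $(k_\theta)$. Features $(U^\theta)$ are *drawn from a dictionary of size $M$ on $\Omega$* if there are $M$ fixed functions on $\Omega$ that include the basis functions of every $U^\theta$. The subset in use may depend on $\theta$. The sums $\sum_ng_m(x_n)g_{m'}(x_n)$ and $\sum_ng_m(x_n)y_n$ can then be computed once for the whole family.

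## 3 The Limits of Noise-Free Features

Split the $d$ coordinates into $p$ nonempty groups, each sharing a lengthscale. Let $\tau_j(\omega)$ be the squared norm of the $j$th group of $\omega\in\mathbb R^d$. For $\theta\in(0,\infty)^p$ put
$$k_\theta(x,x')=\int e^{i\omega\cdot(x-x')}s_\theta(\omega)\,d\omega,\qquad s_\theta(\omega)\propto S\big(\theta\cdot\tau(\omega)\big),$$
where $s_\theta$ integrates to one. The squared exponential (SE) family has $S(u)=e^{-u/2}$. The Matérn family has $S(u)=(1+u)^{-\alpha}$, where $\alpha=\nu+d/2$ and $\nu>0$. Let $\Theta\subset(0,\infty)^p$ be a compact box with nonempty interior. It may be arbitrarily small.

**Theorem 2.** *Fix an integer $r\ge0$ and assume $r=0$ or $d\ge2$. Let $(U^\theta)_{\theta\in\Theta}$ be noise-free on $\Omega$ and drawn from a dictionary of size $M$ on $\Omega$. Suppose each $C_{UU}$ is a diagonal matrix plus a matrix of rank at most $r$.*

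1. *For the SE family with either $\Omega$, and for the Matérn family with $\alpha\ge2$ and $\Omega=\mathbb R^d$,*
$$t_\theta\ge cM^{-2/p}\quad\text{for almost every }\theta\in\Theta .$$
*Here $c>0$ depends only on the kernel family, $\Theta$ and $r$.*
2. *For every Matérn family with $\Omega=\mathcal X$, there are numbers $c(\theta)>0$, independent of the dictionary and of $M$, such that $t_\theta\ge c(\theta)$ for almost every $\theta\in\Theta$.*
3. *Part 1 is sharp when $p=d$. For the SE family, and for the Matérn family with $\nu>1$, there are such features on $\mathbb R^d$ with $r=0$ and $\sup_\Theta t_\theta\le CM^{-2/d}$.*

The proof is in Section B of the Supplement. In part 1, near diagonality forces the useful part of the feature span to stay almost invariant under the flow $e^{i\xi\cdot\tau}$ for $|\xi|$ up to order $t^{-1/2}$. The flow has absolutely continuous spectrum, so over that range it sweeps out order $t^{-p/2}$ dimensions. On the sphere the spectrum is discrete and this obstruction is absent.

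## 4 Windowed Fourier Features

Call weights $a_m\ge0$ *admissible* for $k$ and real functions $g_m$ if $k-q$ is positive semidefinite, where
$$q(x,x')=\sum_ma_mg_m(x)g_m(x').$$
Given admissible weights, discard the terms with $a_m=0$ and take independent $U_m\sim\mathcal N(0,1/a_m)$ and $\tilde F\sim GP(0,k-q)$. Then $F=\tilde F+\sum_ma_mU_mg_m$ has kernel $k$. Moreover $U$ is a feature vector with basis functions $g_m$ and $C_{UU}=\operatorname{diag}(1/a_m)$.

So with noise the RKHS Gram matrix only has to be dominated by a diagonal matrix. Admissibility is preserved by mixtures and tensor products of kernels, which reduces the problem to one Gaussian in one dimension.

### 4.1 The One-Dimensional Construction

For $\ell>0$ and $\mu\in\mathbb R$, define a complex kernel and its spectral density by
$$k_{\ell,\mu}(x,x')=e^{i\mu(x-x')-(x-x')^2/(2\ell^2)},\qquad\gamma_{\ell,\mu}(\omega)=\frac{\ell}{\sqrt{2\pi}}e^{-\ell^2(\omega-\mu)^2/2}.$$
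Let $\Phi$ be the standard normal distribution function.

**Lemma 3.** *Let $\lambda\ge2$, $\varsigma>0$ and $B\ge1+\lambda\varsigma$. Set $\varepsilon=e^{-\lambda^2/2}$, $h=\pi/B$ and*
$$w(x)=\Phi\Big(\frac{x+B}\varsigma\Big)-\Phi\Big(\frac{x-B}\varsigma\Big).$$
*For $0<\ell\le\varsigma/\lambda^2$, $\mu\in\mathbb R$ and $m\in\mathbb Z$, let*
$$a_m=(1-3\varepsilon)\,h\,\gamma_{\ell,\mu}(hm)\,\mathbf 1\{\ell|hm-\mu|\le\lambda\},\qquad q(x,x')=w(x)w(x')\sum_ma_me^{ihm(x-x')}.$$
*Then $k_{\ell,\mu}-q$ is positive semidefinite on $\mathbb R$, and $q(x,x)\ge1-8\varepsilon$ for $|x|\le1$.*

The functions $w(x)e^{ihmx}$ involve neither $\ell$ nor $\mu$.

### 4.2 Gaussian Mixture Kernels

A *Gaussian mixture kernel* has the form
$$k(x,x')=\int\prod_{i=1}^dk_{\ell_i,\mu_i}(x_i,x_i')\,d\mathfrak m(\ell,\mu),$$
where $\mathfrak m$ is a probability measure invariant under $\mu\mapsto-\mu$. Denote its spectral density by $s$. The spectral mixture kernels of Wilson and Adams (2013) are examples.

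We call $k$ a *scale mixture* if $\mu=0$ almost surely. By Schoenberg (1938), a continuous radial kernel that is valid in every dimension and vanishes at infinity is a scale mixture. It remains one after the coordinates are rescaled. This covers the Matérn, rational quadratic and powered exponential kernels.

**Theorem 4.**

1. *Let $0<\ell_-\le\ell_+$, $\mu_+\ge0$, $0<\varepsilon\le e^{-2}$ and $\lambda=\sqrt{2\log(1/\varepsilon)}$. There is an explicit dictionary on $\mathbb R^d$ of size*
$$M\le\Big(1+\tfrac2\pi(1+\lambda^3\ell_+)(\mu_++\lambda/\ell_-)\Big)^d=O\big(\log^{2d}(1/\varepsilon)\big)$$
*from which every Gaussian mixture kernel with $\ell_i\in[\ell_-,\ell_+]$ and $|\mu_i|\le\mu_+$ draws features with diagonal $C_{UU}$ and $\sup_{\mathcal X}v\le8d\varepsilon$.*
2. *For each integer $n\ge64$ there is an explicit dictionary on $\mathbb R^d$ of size at most $(8n)^d$ from which every scale mixture draws features with diagonal $C_{UU}$ and*
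$$\sup_{\mathcal X}v\le d\int_{|\omega|>n}s(\omega)\,d\omega+8de^{-n^{1/3}/2}+\mathfrak m\Big(\max_i\ell_i>2^{n^{1/3}}/\sqrt n\Big).\tag{1}$$
3. *Suppose $s(\omega)$ is a nonincreasing function of $|D\omega|$ for an invertible matrix $D$. Then every feature vector of length $M\ge1$, with no restriction on its structure, satisfies*
$$t\ge c\int_{|\omega|>CM^{1/d}}s(\omega)\,d\omega .$$
*The constants depend only on $d$ and the condition number of $D$.*

If the lengthscales have a finite moment of some positive order, the last two terms of (1) are $O(e^{-cn^{1/3}})$. Up to this remainder and a constant factor, $O(M)$ elements of one dictionary therefore match the best $M$ features tailored to the kernel, for every rescaled radial scale mixture. For Matérn kernels the rate is $M^{-2\nu/d}$, and the dictionary depends on neither $\nu$ nor the lengthscales. The proofs are in Section C of the Supplement.

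## 5 The Number of Features and the Nyström Method

**Corollary 5.** *Consider the random design of Lemma 1 with $p=d$. Fix $r$ as in Theorem 2, and in the Matérn case assume $\nu>1$ and $\alpha\ge2$. As $N\to\infty$, the least $M$ that gives $\mathbb E\Delta\le1$ for all $\theta\in\Theta$ behaves as follows.*

| Features | SE | Matérn |
|---|---|---|
| Dictionary, diagonal plus rank $r$, noise-free on $\mathcal X$ | $\asymp N^{d/2}$ | no $M$ suffices |
| Dictionary, diagonal plus rank $r$, noise-free on $\mathbb R^d$ | $\asymp N^{d/2}$ | $\asymp N^{d/2}$ |
| Dictionary, diagonal, noisy | $O(\log^{2d}N)$ | $\asymp N^{d/(2\nu)}$ |
| Unrestricted, chosen separately for each $\theta$ | $O(\log^dN)$ | $\asymp N^{d/(2\nu)}$ |

*Proof.* By Lemma 1, the requirement implies $t_\theta\le2\sigma^2/N$ and is implied by $t_\theta\le\sigma^2/N$. Apply Theorems 2 and 4. In part 2 of Theorem 2, some set $\{\theta:c(\theta)>1/j\}$ is not null, so $\sup_\Theta t_\theta\ge1/j$ for every dictionary. For the SE family the two choices of $\Omega$ are equivalent (Section B). The entry $O(\log^dN)$ is from Burt et al. (2020a). ∎

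For $d\ge2$, the noise-free constructions thus need at least a constant multiple of $N$ features, which removes the advantage over exact inference.

Wild and Wynne (2022) identify the variational mean with a Nyström kernel ridge estimator. With our features their formula gives the mean $\sum_mc_mg_m$, where $c$ minimises
$$\sum_n\Big(y_n-\sum_mc_mg_m(x_n)\Big)^2+\sigma^2\sum_m\frac{c_m^2}{a_m}.$$
This is the Nyström problem with its RKHS penalty replaced by a diagonal upper bound.

## 6 Conclusion

For the standard kernel families, features in the dual space cannot be hyperparameter-free, diagonal and efficient at once. Enlarging the space by finitely many noise coordinates makes all three possible.

We do not know whether the exponent $2d$ in Theorem 4 is optimal. Theorem 2 does not address banded or Kronecker matrices, or Matérn features on domains between $\mathcal X$ and $\mathbb R^d$. Our dictionaries grow exponentially with $d$, and we have not tested them numerically.

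# Supplement

## A Proof of Section 2: Features and Noisy Features

*Proof of Lemma 1.* Let $K$ be the kernel matrix of the inputs. Put $R=K-Q\succeq0$, $K_\sigma=K+\sigma^2I$ and $Q_\sigma=Q+\sigma^2I$. Then
$$2\Delta=y^\top Q_\sigma^{-1}RK_\sigma^{-1}y-\log\det(Q_\sigma^{-1}K_\sigma)+\sigma^{-2}\operatorname{tr}R .$$
The log determinant is nonnegative. The first term is at most $\sigma^{-4}|y|^2\operatorname{tr}R$, and its mean under the model is $\operatorname{tr}(Q_\sigma^{-1}R)\le\sigma^{-2}\operatorname{tr}R$. The first two terms together have mean $2\,KL(\mathcal N(0,K_\sigma),\mathcal N(0,Q_\sigma))\ge0$. Finally, $\operatorname{tr}R=\sum_nv(x_n)$ has mean $Nt$. ∎

## B Proofs of Section 3: The Limits of Noise-Free Features

All spaces are complexified, $\hat g$ is the unitary Fourier transform, and $\mathcal D=C_c^\infty((-1,1)^d)$. The inner product of $H_\theta(\mathbb R^d)=H_{k_\theta}(\mathbb R^d)$ is a positive multiple of $\int\hat g\,\overline{\hat g'}/S(\theta\cdot\tau)\,d\omega$.

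For the SE family this space consists of entire functions. Restriction to $\mathcal X$ is therefore an isometry onto $H_\theta(\mathcal X)$, and its inverse, analytic continuation, does not depend on $\theta$. So the two choices of $\Omega$ are equivalent for that family.

### Preliminaries

Partition $\Theta$ according to the subset of the dictionary in use, and discard the null parts. It suffices to bound $t_\theta$ for $\theta$ in a non-null set $\Theta'$ on which one nonempty subset $g_1,\dots,g_{M'}$ is used, where $M'\le M$. These functions are linearly independent because $C_{UU}$ is invertible.

Let $V$ be their span. As the features are noise-free, $v(x)$ is the squared $H_\theta(\Omega)$ distance from $k_\theta(\cdot,x)$ to $V$. Writing $k_\theta*\chi=\int k_\theta(\cdot,x)\chi(x)\,dx$, we get
$$\operatorname{dist}_{H_\theta}(k_\theta*\chi,V)\le\int|\chi|\sqrt v\le2^{d/2}\|\chi\|_2\sqrt{t_\theta},\qquad\chi\in\mathcal D.\tag{2}$$

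**Lemma 6.** *Let $G$ be a real analytic map from a connected open set $O\subset\mathbb R^p$ to the positive definite matrices. Suppose $G$ is diagonal plus rank at most $r$ on a non-null subset of $O$. Then for all $\theta_0,\theta_1,\theta_2\in O$,*
$$\operatorname{rank}\big[G(\theta_0)^{-1}G(\theta_1),\,G(\theta_0)^{-1}G(\theta_2)\big]\le8r .$$

*Proof.* First take the three points in the given subset. Write $G_j=G(\theta_j)$, and let $D_j$ be diagonal with $\operatorname{rank}(G_j-D_j)\le r$. Since $G_0$ is invertible, $D_0$ has at most $r$ zero diagonal entries. Replace them by ones. Then $G_0^{-1}-D_0^{-1}$ has rank at most $2r$. So both $G_1G_0^{-1}G_2$ and $G_2G_0^{-1}G_1$ differ from $D_1D_0^{-1}D_2$ by rank at most $4r$, which gives the bound.

The minors of order $8r+1$ of the commutator are analytic. An analytic function on $O$ that vanishes on a non-null set vanishes identically. Apply this to each of the three arguments in turn. ∎

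The next lemma converts small commutators into large rank. Condition (3) is smoothness in the sense of Kato (1966). The principle that absolutely continuous spectrum obstructs approximate diagonalisation of commuting operators is due to Voiculescu (1979). Let $\kappa_p$ be the area of the unit sphere in $\mathbb R^p$, with $\kappa_1=2$.

**Lemma 7.** *Let $\phi_1,\dots,\phi_p$ be real functions bounded by one, acting on $L^2(\mathbb R^d)$ by multiplication. Let $u_1,\dots,u_J$ be unit vectors and put $u_{l,\xi}=e^{i\xi\cdot\phi}u_l$. Suppose $K,\rho>0$ and $r'\ge0$ satisfy*
$$\frac1J\sum_l\int_{\mathbb R^p}|\langle u_{l,\xi},z\rangle|^2\,d\xi\le K\|z\|^2\quad\text{for all }z\in L^2,\tag{3}$$
$$\kappa_p\rho^{p-1}\ge12pKr'.\tag{4}$$
*Let $0\preceq A\preceq I$ have rank at most $M$, with $\langle Au_{l,\xi},u_{l,\xi}\rangle\ge3/4$ for all $l$ and all $|\xi|\le\rho$. Suppose each $[A,\phi_j]$ is within $\beta\in(0,1]$, in operator norm, of an operator $R_j$ of rank at most $r'$. Then $KM\ge c_p\beta^{-p}$, where $c_p>0$ depends only on $p$.*

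*Proof.* Put $f(\xi)=J^{-1}\sum_l\langle Au_{l,\xi},u_{l,\xi}\rangle\ge0$. Applying (3) to the eigenvectors of $A$ gives $\int f\le KM$. Differentiation gives
$$\partial_jf=\frac iJ\sum_l\langle[A,\phi_j]u_{l,\xi},u_{l,\xi}\rangle .$$
Hence $|\nabla f|\le p\beta+f_1$, where $f_1=J^{-1}\sum_{j,l}|\langle R_ju_{l,\xi},u_{l,\xi}\rangle|$. We have $\|R_j\|\le3$. A singular value decomposition of $R_j$, the Cauchy–Schwarz inequality and (3) give $\int f_1\le3pKr'$.

Let $\bar f(\varrho)$ be the mean of $f$ over the sphere of radius $\varrho$. For $\varrho\ge\rho$, integration along rays and (4) give
$$\bar f(\varrho)\ge\frac34-p\beta\varrho-\frac1{\kappa_p\rho^{p-1}}\int f_1\ge\frac12-p\beta\varrho .$$
The final bound also holds for $\varrho<\rho$. So $\bar f\ge1/4$ up to radius $1/(4p\beta)$, and $\int f\ge c_p\beta^{-p}$. ∎

**Lemma 8.** *In the setting of part 1 of Theorem 2, let $r'=32pr$. There are $\Lambda\ge1$, $K,\rho>0$, unit vectors $u_1,\dots,u_J$ supported in $\{|\omega|\le\Lambda\}$, and a finite set $\mathcal D_0\subset\mathcal D$, all depending only on the kernel family, $\Theta$ and $r$, with the following properties.*

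*(a) Conditions (3) and (4) hold for $\phi_j=\Lambda^{-2}\tau_j\mathbf 1\{|\omega|\le\Lambda\}$.*

*(b) For each $\theta\in\Theta$, each $l$ and each $|\xi|\le\rho$, some $\chi\in\mathcal D_0$ satisfies $\|u_{l,\xi}-\widehat{k_\theta*\chi}\|_2<1/4$.*

*Proof.* We take $u_l(\omega)=\Lambda^{-d/2}b_l(\omega/\Lambda)$. By scaling, it is enough to check (a) for $\Lambda=1$.

Let $b$ be a smooth unit vector supported in the unit ball, away from the sets $\{\tau_j=0\}$. Polar coordinates in each group show that the image of $|b|^2d\omega$ under $\tau$ has a density bounded by some $K_0$. For $\psi\in L^1\cap L^2(\mathbb R^p)$, Plancherel's theorem then gives
$$\Big\|\int\psi(\xi)e^{i\xi\cdot\tau}b\,d\xi\Big\|_2^2\le(2\pi)^pK_0\|\psi\|_2^2 .$$
By duality, (3) holds with $J=1$, $b_1=b$ and $K=(2\pi)^pK_0$. If $r=0$ or $p\ge2$, then (4) holds for large $\rho$.

In the remaining case $p=1$ and $d\ge2$. Choose $b$ invariant under rotations of the $(\omega_1,\omega_2)$ plane and vanishing near $\omega_1=\omega_2=0$. Put $b_l=e^{il\vartheta}b$, where $\vartheta$ is the polar angle in that plane. The vectors $e^{i\xi\tau}b_l$ lie in the $l$th angular Fourier mode, and distinct modes are orthogonal. Applying the previous estimate to each component of $z$ gives (3) with $K=2\pi K_0/J$. Take $\rho=1$ and $J$ large.

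For (b), continuity and compactness reduce the task to finding $\chi\in\mathcal D$ for each $(\theta,l,\xi)$, with a common $\Lambda$.

For the SE family take $\Lambda=1$. The set $k_\theta*\mathcal D$ is dense in $L^2$. Indeed, if $f$ is orthogonal to it, then the entire function $k_\theta*f$ vanishes on the open cube, and so $f=0$.

For the Matérn family, define $f$ by $\widehat{k_\theta*f}=u_{l,\xi}$. Up to a factor bounded on $\Theta$,
$$\hat f(\omega)=\Lambda^{2\alpha-d/2}\Big[(\Lambda^{-2}+\theta\cdot\tau)^\alpha e^{i\xi\cdot\tau}b_l\Big](\omega/\Lambda).$$
Since $b_l$ vanishes near the origin, the bracket stays in a bounded subset of the Schwartz space for $\Lambda\ge1$, $\theta\in\Theta$ and $|\xi|\le\rho$. Hence $|f(x)|\le C_n\Lambda^{2\alpha+d/2}(\Lambda|x|)^{-n}$ for every $n$. Let $\chi$ be the product of $f$ and a fixed element of $\mathcal D$ that equals one near the origin. Then $\|f-\chi\|_2\to0$ uniformly as $\Lambda\to\infty$. Convolution with $k_\theta$ is bounded on $L^2$ uniformly over $\Theta$, so a large $\Lambda$ works. ∎

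### Proof of Theorem 2, part 1

**Step 1: commutators.** Identify $V$ with its Fourier transform, a subspace of $L^2(\mathbb R^d)$, and let $P$ be the $L^2$ projection onto it. In both families,
$$\|(1+|\omega|^2)\hat g\|_2\le C\|g\|_{H_\theta}\qquad(\theta\in\Theta).\tag{5}$$
For the Matérn family this uses $\alpha\ge2$. We may therefore define on $V$
$$T_j=P\tau_j,\qquad B_j=(I-P)\tau_j,\qquad W_j=T_j^2+B_j^*B_j,\qquad\Gamma=\sum_jB_j^*B_j .$$
Note that $\langle W_jf,f'\rangle=\langle\tau_jf,\tau_jf'\rangle$. Comparing the compressions of an operator and of its square is the usual device of Korovkin-type theorems; see Arveson (2011).

Let $G(\theta')_{mm'}=\int\hat g_m\overline{\hat g_{m'}}/S(\theta'\cdot\tau)\,d\omega$. The set of $\theta'\in(0,\infty)^p$ for which these integrals converge absolutely contains $\Theta'$. For the Matérn family it is the whole orthant. For the SE family it is convex, by Hölder's inequality, and closed under decreasing the coordinates. In both cases its interior $O$ is connected, contains a cube $(0,\delta)^p$, and contains $\Theta'$ up to a null set. The map $G$ is analytic on $O$, so Lemma 6 applies. By continuity its conclusion extends to $[0,\delta)^p$.

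Take $\theta_0=0$. As $G(0)$ is the $L^2$ Gram matrix, $\mathcal T(\theta')=G(0)^{-1}G(\theta')$ represents the compression of $1/S(\theta'\cdot\tau)$ to $V$. With $e_j$ the $j$th unit vector, dominated convergence gives, as $z\downarrow0$,
$$\frac{\mathcal T(ze_j)-I}z\to(1/S)'(0)\,T_j,\qquad\frac{\mathcal T(2ze_j)-2\mathcal T(ze_j)+I}{z^2}\to(1/S)''(0)\,W_j .$$
Both derivatives of $1/S$ are nonzero, and rank bounds pass to limits. Thus $\operatorname{rank}[T_i,T_j]\le8r$ and $\operatorname{rank}[W_i,T_j]\le16r$. Since $\Gamma=\sum_i(W_i-T_i^2)$,
$$\operatorname{rank}[\Gamma,T_j]\le32pr=r'.$$

**Step 2: an almost invariant operator.** For $\beta\in(0,1]$, let $A=\beta^2(\beta^2I+\Gamma)^{-1}$ on $V$. Extend $A$, $T_j$ and $B_j$ by zero on $V^\perp$. Then $[A,T_j]=-\beta^{-2}A[\Gamma,T_j]A$ has rank at most $r'$, and
$$\|B_jA\|^2\le\|A\Gamma A\|\le\sup_{x\ge0}\frac{\beta^4x}{(\beta^2+x)^2}=\frac{\beta^2}4 .$$
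Take the objects of Lemma 8, and let $E$ be multiplication by $\mathbf 1\{|\omega|\le\Lambda\}$. From $\tau_jA=T_jA+B_jA$ and its adjoint,
$$[EAE,\phi_j]=\Lambda^{-2}E\big([A,T_j]+(B_jA)^*-B_jA\big)E .$$
This is within $\beta$ of an operator of rank at most $r'$.

**Step 3: the test vectors.** Fix $\theta\in\Theta'$ and write $t=t_\theta$. Let $u=u_{l,\xi}$ with $|\xi|\le\rho$, and let $f=\widehat{k_\theta*\chi}$ be given by Lemma 8(b). The function $\tau_jf$ has the same form as $f$, with $\chi$ replaced by minus its Laplacian in the $j$th group. Since $\mathcal D_0$ is finite, (2) and (5) give a constant $C$ and some $f'\in V$ with
$$\|(1+|\omega|^2)(f-f')\|_2\le C\sqrt t,\qquad\|(I-P)\tau_jf\|_2\le C\sqrt t .$$
It follows that $\|B_jf'\|\le2C\sqrt t$, and so
$$\langle(I-A)f',f'\rangle\le\beta^{-2}\langle\Gamma f',f'\rangle\le4pC^2t/\beta^2 .$$
By the triangle inequality,
$$\|(I-A)^{1/2}u\|\le\tfrac14+C\sqrt t+2C\sqrt{pt}/\beta .$$
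This is at most $1/2$ when $C_1\sqrt t\le\beta\le1$, where $C_1=4C(1+2\sqrt p)$. Since $Eu=u$, we then have $\langle EAEu,u\rangle\ge3/4$.

Lemma 7 applied to $EAE$ gives $\beta\ge(c_p/(KM))^{1/p}$ for every such $\beta>0$. Hence
$$C_1\sqrt t\ge\min\{1,(c_p/(KM))^{1/p}\}.\qquad∎$$

### Proof of Theorem 2, part 2

Fix $\theta\in\Theta'$ and work in $L^2(s_\theta\,d\omega)$. Let $\mathcal K$ be the closed span of the functions $e_x(\omega)=e^{-i\omega\cdot x}$ with $x\in\mathcal X$, and let $\Pi$ be the projection onto it. The map $f\mapsto(x\mapsto\langle f,e_x\rangle)$ identifies $\mathcal K$ with $H_\theta(\mathcal X)$. The functions $\hat\chi$ with $\chi\in\mathcal D$ are dense in $\mathcal K$. Convergence in $L^2(s_\theta\,d\omega)$ implies convergence as tempered distributions. So every element of $\mathcal K$ is the Fourier transform of a distribution supported in $\mathcal X$, and is therefore entire.

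For any $\theta'\in(0,\infty)^p$, the ratio $\psi=S(\theta'\cdot\tau)/S(\theta\cdot\tau)$ is bounded above and away from zero. It depends analytically on $\theta'$ in the supremum norm. With $\Psi=\Pi\psi\Pi$ acting on $\mathcal K$, we have $k_{\theta'}(x,x')\propto\langle\Psi e_{x'},e_x\rangle$. The reproducing property shows that the inner product of $H_{\theta'}(\mathcal X)$ is proportional to $\langle\Psi^{-1}f,f'\rangle$. Let $P$ now be the projection of $\mathcal K$ onto $V$. By Lemma 6 with $\theta_0=\theta$, any two of the operators $P\Psi^{-1}P$ have a commutator of rank at most $8r$.

Put $\varphi=\theta\cdot\tau/(1+\theta\cdot\tau)$, and define on $\mathcal K$
$$T=\Pi\varphi\Pi,\qquad\Gamma=\Pi\varphi(I-\Pi)\varphi\Pi .$$
For $\theta'=(1+z)\theta$ we have $\psi=(1+z\varphi)^{-\alpha}$, and hence
$$\Psi^{-1}=I+\alpha zT+z^2Z+O(z^3),\qquad Z=\tfrac{\alpha(\alpha-1)}2T^2-\tfrac{\alpha(\alpha+1)}2\Gamma .$$
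First and second differences in $z$ give
$$\operatorname{rank}[PTP,PZP]\le16r.\tag{6}$$

Define $c(\theta)$ as the infimum of $t$ over all finite-dimensional $V\subset\mathcal K$ that satisfy (6). Suppose $c(\theta)=0$. By (2) and density, the projections along a minimising sequence converge strongly to the identity of $\mathcal K$. Rank bounds pass to strong limits, so $[T,Z]$, and therefore $[\Gamma,T]$, has rank at most $16r$.

For $\chi\in\mathcal D$ put $u=(1+\theta\cdot\tau)\hat\chi$. Both $u$ and $\varphi u=(\theta\cdot\tau)\hat\chi$ lie in $\mathcal K$. Thus $\Gamma u=0$ and $[\Gamma,T]u=\Gamma\varphi u$. Consequently $\Gamma\varphi u=0$ for all $\chi$ in a subspace of $\mathcal D$ of codimension at most $16r$. For these $\chi$,
$$\|(I-\Pi)\varphi^2u\|^2=\langle\Gamma\varphi u,\varphi u\rangle=0 .$$
It follows that $(1-\varphi)^2u=\hat\chi/(1+\theta\cdot\tau)$ belongs to $\mathcal K$ and is entire. So $\hat\chi$ vanishes at the complex zeros of $1+\theta\cdot\tau$. In particular,
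$$\int\chi(x)e^{\eta\cdot x}\,dx=0\qquad\text{for all }\eta\in\mathbb R^d\text{ with }\theta\cdot\tau(\eta)=1 .$$
Distinct $\eta$ give linearly independent functionals on $\mathcal D$. There are two such $\eta$ when $d=1$ and infinitely many when $d\ge2$. Since $r=0$ or $d\ge2$, this contradicts the bound on the codimension. ∎

### Proof of Theorem 2, part 3

We use the integrated Fourier features of Cheema and Rasmussen (2024), without their numerical approximation and on a graded grid. Fix $b>1$, with $b<\nu$ in the Matérn case. For $z\in(\mathbb Z+\frac12)^d$, cut the unit cube centred at $z$ into $n_z^d$ equal cubic cells, where $n_z=\lfloor n(1+|z|)^{-b}\rfloor$. Omit the cube if $n_z=0$. There are at most $Cn^d$ cells, and they come in pairs $\pm A$.

For each pair, take the real and imaginary parts of $\int_Ae^{i\omega\cdot x}d\omega$. These functions are orthogonal in every $H_\theta(\mathbb R^d)$, because the cells are disjoint and $s_\theta$ is even.

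The variance $v(x)$ is the squared distance in $L^2(s_\theta\,d\omega)$ from $e_x$ to the span of the functions $\mathbf 1_A/s_\theta$. Let $\omega_A$ minimise $s_\theta$ on the closure of $A$. For $\omega\in A$,
$$\Big|e_x(\omega)-e_x(\omega_A)\frac{s_\theta(\omega_A)}{s_\theta(\omega)}\Big|\le\operatorname{diam}(A)\Big(|x|+\sup_A|\nabla\log s_\theta|\Big).$$
Here $\operatorname{diam}(A)\le2\sqrt d(1+|z|)^b/n$. On omitted cubes the error is $1\le(1+|z|)^b/n$. The gradient of $\log s_\theta$ is $O((1+|\omega|)^a)$, with $a=0$ for Matérn and $a=1$ for SE. Therefore
$$\sup_{\mathcal X}v\le Cn^{-2}\int(1+|\omega|)^{2b+2a}s_\theta(\omega)\,d\omega ,$$
and the integral is bounded on $\Theta$. ∎

## C Proofs of Section 4: Windowed Fourier Features

Let $\zeta,\zeta'$ be independent standard normal variables. We use the bound $\mathbb P(|\zeta|>u)\le e^{-u^2/2}$ for $u\ge0$.

### Proof of Lemma 3

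Multiplying both kernels by $e^{-i\mu(x-x')}$ reduces the claim to $k=k_{\ell,0}$ and the functions $g_m(x)=w(x)e^{i\omega_mx}$, where $\omega_m=hm-\mu$. Write $\gamma=\gamma_{\ell,0}$. In Steps 1 to 3, sums over $m$ are restricted to $\ell|\omega_m|\le\lambda$.

For positive semidefiniteness it suffices to show
$$\Big\|\sum_mc_mg_m\Big\|_k^2\le\sum_m\frac{|c_m|^2}{a_m}\qquad\text{for all complex }c_m.\tag{7}$$
Indeed, (7) says that $c\mapsto\sum c_m\sqrt{a_m}\,g_m$ is a contraction into $H_k(\mathbb R)$. So is its adjoint, which means $\sum a_m|\langle f,g_m\rangle_k|^2\le\|f\|_k^2$. Now take $f$ to be a finite combination of the functions $k(\cdot,x)$.

**Step 1: the window off the real axis.** The function $w$ is entire. Fix real $x,y$ and put $b=y/\varsigma$. The intervals $I_j=x+2Bj+[-B,B)$ partition $\mathbb R$. As $w$ is the convolution of $\mathbf 1_{[-B,B]}$ with a Gaussian density,
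$$w(x+2Bj+iy)=e^{b^2/2}\,\mathbb E\big[e^{-ib\zeta}\mathbf 1\{\varsigma\zeta\in I_j\}\big].$$
Let $\mathcal E$ be the event that $\varsigma\zeta$ and $\varsigma\zeta'$ lie in different intervals. Using $e^{b^2}\mathbb E\cos(b(\zeta-\zeta'))=1$, we obtain
$$\sum_j|w(x+2Bj+iy)|^2=1-e^{b^2}\mathbb E\big[\cos(b(\zeta-\zeta'))\mathbf 1_{\mathcal E}\big].$$
The cosine is negative only if $|b(\zeta-\zeta')|>\pi/2$. Hence
$$\sum_j|w(x+2Bj+iy)|^2\le1+\eta(b),\qquad\eta(b)=\exp\Big(b^2-\frac{\pi^2}{16b^2}\Big),\tag{8}$$
with $\eta(0)=0$.

**Step 2: the RKHS norm.** We use a form of the complex description of the Gaussian RKHS (compare Steinwart et al., 2006). If $g(x)=\int e^{i\omega x}\tilde g(\omega)\,d\omega$ and $\tilde g$ has Gaussian decay, then
$$\|g\|_k^2=\int\frac{|\tilde g|^2}\gamma\,d\omega=\frac1{\sqrt{2\pi}\,\ell}\,\mathbb E\int|g(x+i\ell\zeta/2)|^2\,dx .$$
The second equality follows from Plancherel's theorem and $\mathbb Ee^{-\ell\omega\zeta}=e^{\ell^2\omega^2/2}$.

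Apply this to $g=wf$ with $f(x)=\sum c_me^{i\omega_mx}$. The function $x\mapsto|f(x+iy)|^2$ has period $2B$, and its integral over a period is $2B\sum|c_m|^2e^{-2\omega_my}$. By (8),
$$\|wf\|_k^2\le\frac{2B}{\sqrt{2\pi}\,\ell}\sum_m|c_m|^2\,\mathbb E\Big[e^{-\ell\omega_m\zeta}\Big(1+\eta\Big(\frac{\ell\zeta}{2\varsigma}\Big)\Big)\Big].$$
Completing the square and using $2B=2\pi/h$ turns this into
$$\|wf\|_k^2\le\sum_m\frac{|c_m|^2(1+\delta_m)}{h\gamma(\omega_m)},\qquad\delta_m=\mathbb E\,\eta\Big(\frac{\ell(\zeta-\ell\omega_m)}{2\varsigma}\Big).$$

**Step 3: the bound $\delta_m\le3\varepsilon$.** The function $\eta$ increases with $|b|$, and its argument in $\delta_m$ has modulus at most $\max(|\zeta|,\lambda)/\lambda^2$. The event $|\zeta|\le\lambda$ contributes at most
$$\eta(1/\lambda)=\exp(\lambda^{-2}-\pi^2\lambda^2/16)\le\varepsilon,$$
since $\lambda\ge2$. Its complement contributes at most
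$$\mathbb E\big[e^{\zeta^2/\lambda^4}\mathbf 1\{|\zeta|>\lambda\}\big]\le(1-2\lambda^{-4})^{-1/2}e^{\lambda^{-2}}\varepsilon\le2\varepsilon .$$
As $1+3\varepsilon\le(1-3\varepsilon)^{-1}$, this proves (7).

**Step 4: the diagonal.** For $|x|\le1$ we have $w(x)\ge\mathbb P(|\zeta|\le\lambda)\ge1-\varepsilon$. Poisson summation and $B/\ell\ge\lambda^3$ give
$$\sum_{m\in\mathbb Z}h\gamma(\omega_m)\ge1-2\sum_{j\ge1}e^{-2\lambda^6j^2}\ge1-\varepsilon .$$
By monotonicity of $\gamma$ on each half-line, and since $h\ell\le\pi/8$, the terms with $\ell|\omega_m|>\lambda$ sum to at most $\mathbb P(|\zeta|>\lambda)+2h\gamma(\lambda/\ell)\le2\varepsilon$. Therefore
$$q(x,x)\ge(1-\varepsilon)^2(1-3\varepsilon)^2\ge1-8\varepsilon.\qquad∎$$

### Proof of Theorem 4

Suppose $0\preceq q_i\preceq k_i$ are one-dimensional kernels with $k_i(x,x)=1$. Replacing one factor at a time shows that $\bigotimes_iq_i\preceq\bigotimes_ik_i$. Also,
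$$1-\prod_iq_i(x_i,x_i)\le\sum_i\big(1-q_i(x_i,x_i)\big).\tag{9}$$
Both inequalities survive integration against $\mathfrak m$. When the $q_i$ are built from a fixed list of functions, this integration changes only the weights.

The functions below are tensor products of windowed exponentials, and changing the multi-index $m$ to $-m$ conjugates them. By the symmetry of $\mathfrak m$, the integrated weights at $m$ and $-m$ agree. Each conjugate pair can therefore be replaced by its real and imaginary parts, with doubled weight. This leaves $q$ and the number of functions unchanged and gives a real dictionary with admissible weights.

**Part 1.** In each coordinate, apply Lemma 3 with $\varsigma=\lambda^2\ell_+$ and $B=1+\lambda^3\ell_+$. Nonzero weights occur only for $|hm|\le\mu_++\lambda/\ell_-$, which gives the stated size. The error bound follows from (9).

**Part 2.** Let $\lambda=n^{1/6}\ge2$ and $J=\lceil\lambda^2\rceil$. For $j=0,\dots,J$, let level $j$ be the construction of Lemma 3 with $\varsigma_j=2^j/\lambda$ and $B_j=2^{j+1}$. It has spacing $h_j=\pi2^{-j-1}$ and is valid for $\ell\le L_j:=2^j\lambda^{-3}$.

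Keep the indices $|m|\le n$ at level $0$, and $|m|\le2\lambda^4$ at the other levels. The number of functions is at most
$$2n+1+J(4\lambda^4+1)\le8n .$$
Their tensor products form the dictionary. Assign weights to a one-dimensional lengthscale $\ell$ as follows.

- If $L_{j-1}<\ell\le L_j$ with $j\ge1$, use level $j$. All nonzero weights have $|m|\le\lambda/(\ell h_j)\le4\lambda^4/\pi$, so none is lost. Hence $1-q(x,x)\le8\varepsilon$.
- If $\ell\le L_0$, use level $0$ and drop the terms with $|m|>n$. This preserves admissibility. Since $0\le w\le1$ on $\mathbb R$, it lowers $q(x,x)$ by at most $\sum_{|m|>n}h_0\gamma_{\ell,0}(h_0m)\le\int_{|\omega|>n}\gamma_{\ell,0}$.
- If $\ell>L_J$, use zero weights.

Apply (9) when $\max_i\ell_i\le L_J$, and bound the error by one otherwise. Integration against $\mathfrak m$ gives (1), because $\varepsilon=e^{-n^{1/3}/2}$ and $L_J\ge2^{n^{1/3}}/\sqrt n$.

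For the Matérn family, $(1+u)^{-\alpha}\propto\int_0^\infty z^{\alpha-1}e^{-z-zu}dz$. So $\ell_i^2=2z\theta_j$ for coordinates $i$ in group $j$, where $z$ has the Gamma distribution with shape $\nu$ and rate one. Also $\int_{|\omega|>n}s_\theta\asymp n^{-2\nu}$. Thus (1) is $O(n^{-2\nu})$ uniformly on $\Theta$.

**Part 3.** This is a non-asymptotic form of a classical eigenvalue estimate (Widom, 1963). Let $T_k$ and $T_q$ be the integral operators of $k$ and $q$ on $L^2(\mathcal X)$. Since $T_k-T_q\succeq0$ and $T_q$ has rank at most $M$, Weyl's inequality gives
$$2^dt=\operatorname{tr}(T_k-T_q)\ge\sum_{j>M}\lambda_j(T_k).$$
Write $s(\omega)=\mathsf s(|D\omega|)$ with $\mathsf s$ nonincreasing. Normalise $D$ so that $|\omega|\le|D\omega|\le\kappa|\omega|$, where $\kappa$ is its condition number.

For $j\ge1$, consider the span of the functions $\prod_i\sin(\pi m_i(x_i+1)/2)$ with $1\le m_i\le\lceil j^{1/d}\rceil$, extended by zero outside $\mathcal X$. It has dimension at least $j$, and its unit vectors satisfy
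$$\int|\omega|^2|\hat f|^2=\|\nabla f\|_2^2\le d\pi^2j^{2/d}.$$
By Markov's inequality, at least half the mass of $|\hat f|^2$ lies in $|\omega|\le\pi\sqrt{2d}\,j^{1/d}$. Since $\langle T_kf,f\rangle=(2\pi)^d\int s|\hat f|^2$, the min–max principle gives
$$\lambda_j(T_k)\ge\tfrac12(2\pi)^d\,\mathsf s(C_0j^{1/d}),\qquad C_0=\kappa\pi\sqrt{2d}.$$
Finally, by monotonicity and polar coordinates,
$$\sum_{j>M}\mathsf s(C_0j^{1/d})\ge\int_{M+1}^\infty\mathsf s(C_0u^{1/d})\,du=c\int_{|\omega|>C_0(M+1)^{1/d}}\mathsf s(|\omega|)\,d\omega .$$
The claim follows because $\mathsf s(|\omega|)\ge s(\omega)$. ∎
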